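# On the number of principal components to be discarded in functional linear regression on a fixed basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slope of a functional linear model can be estimated by least squares on the first $d$ elements of an orthonormal basis, followed by projection on the first $k_d$ principal components of the covariate in that sub-space. Ghiglietti, Ieva, Paganoni and Aletti showed that the first step alone may diverge, and that a sufficiently slow sequence $k_d$ restores convergence. We study how large $k_d$ can be when the basis is chosen optimally for a list of candidate covariances. Given any injective covariance with rapidly varying eigenvalues (exponentially decaying ones, for instance), we construct three more with the same eigenvalues. In *every* orthonormal basis, if $k_d/d\to1$, the asymptotic bias is unbounded in $d$ for one of the four covariances and a generic slope. When a fraction $\alpha\le1/2$ of the components is discarded, the best stability constant for these covariances has exact order $\log(1/\alpha)$. Conversely, for any countable list of injective covariances, one basis gives convergence for all slopes whenever $k_d\to\infty$ and $\limsup k_d/d<1$.

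**Keywords:** Functional Regression, Functional Principal Component Analysis, Projection methods, Asymptotic bias

## 1 Introduction

When a scalar response is regressed on a curve, the curves are usually represented on a basis selected before the analysis [11]. The model is

$$y_i=\int_T x_i(t)\beta(t)\,dt+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

and $\beta$ is estimated in the span $D_d$ of the first $d$ basis functions. The omitted part of the curves is correlated with the retained part, which creates a bias that survives as $n\to\infty$.

Ghiglietti, Ieva, Paganoni and Aletti [5, Section 4] give an example in which this bias is unbounded as $d$ grows. As a remedy, they project the least squares estimator on the first $k$ principal components of the covariate in $D_d$. They prove convergence for a sequence $k_d\to\infty$ that depends on $\beta$ and may be very slow.

The divergence of least squares projections goes back to Seidman [12], and it can be arbitrarily fast [13]. For a given operator and a given basis, convergence is characterized by an angle condition (see [7] and references therein). In functional regression it is commonly secured by assuming a link between the basis and the covariance [2]. The known counterexamples concern one operator and a badly matched basis, and they disappear in the eigenbasis. They leave open the possibility that a careful choice of basis makes the truncation unnecessary, at least when the covariance is known to belong to a short list.

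In this work we rule out that possibility. For any rapidly varying eigenvalue sequence, we construct four covariances for which no basis allows $k_d/d\to1$. In particular, no basis makes ordinary least squares converge as $d\to\infty$ for all four covariances and all slopes. For this family we find the exact order of the best stability constant as a function of the discarded fraction. We also show that discarding any fixed positive fraction suffices, in a suitable basis, for every countable family of injective covariances. We know of no earlier finite family of operators for which least squares projection fails in every orthonormal basis.

Section 2 describes the setting. Section 3 contains the construction and the lower bound. Section 4 contains the two upper bounds and a discussion. Auxiliary results are proved in Appendices A–C.

## 2 Model setting and truncated least squares estimation

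We work in the real space $L^2(T)$, with $T$ a compact interval. The curves $x_i$ are fully observed i.i.d. copies of a centered process $X$ with $\mathbf E\|X\|^2<\infty$. The errors are i.i.d., centered, of finite variance and independent of the curves.

All covariance operators are assumed injective, so every sub-space is identifiable in the sense of [5]. The covariance $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenfunctions $e_i$. We put $\|x\|_\Gamma^2=\langle\Gamma x,x\rangle$ and $E_a=\operatorname{span}\{e_1,\dots,e_a\}$. The orthogonal projection on a sub-space $V$ is $P_V$, and $P_a=P_{E_a}$.

Given an orthonormal basis $(\varphi_i)$, let $D_d=\operatorname{span}\{\varphi_1,\dots,\varphi_d\}$. Let $(\lambda_i^d,\psi_i^d)_{i\le d}$ be the eigenpairs of $P_{D_d}\Gamma|_{D_d}$ in decreasing order, with ties broken arbitrarily. The estimator $\widetilde\beta_n^{d,k}$ of [5] is the orthogonal projection of the least squares estimator in $D_d$ on $V_{d,k}=\operatorname{span}\{\psi^d_1,\dots,\psi^d_k\}$. By the strong law of large numbers,

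$$\widetilde\beta_n^{d,k}\ \xrightarrow[n\to\infty]{a.s.}\ Q_{d,k}\beta:=\sum_{i=1}^k\frac{\langle\Gamma\beta,\psi_i^d\rangle}{\lambda_i^d}\,\psi_i^d .$$

The choice $k=d$ is ordinary least squares. The bias studied in [5] is $\gamma^{d,k}=Q_{d,k}\beta-P_{V_{d,k}}\beta$, and

$$\|Q_{d,k}\|^2=1+\sup_{\|\beta\|\le1}\|\gamma^{d,k}\|^2 .$$

The operator $Q=Q_{d,k}$ is the $\Gamma$-orthogonal projection on $V_{d,k}$. On $D_d$ it coincides with $P_{V_{d,k}}$. Since $\lambda^d_i\le\lambda_i$, we have

$$\|Qx\|_\Gamma\le\|x\|_\Gamma\quad(x\in L^2(T)),\qquad \|(I-Q)x\|_\Gamma^2\le\lambda_{k+1}\|x\|^2\quad(x\in D_d).\tag{2.1}$$

The usual convergence criterion for projection methods [7] extends to these operators.

**Lemma 2.1.** *Let $k_d\to\infty$. If $\sup_d\|Q_{d,k_d}\|<\infty$, then $Q_{d,k_d}\beta\to\beta$ for every $\beta$. Otherwise $\sup_d\|Q_{d,k_d}\beta\|=\infty$ for all $\beta$ in a dense $G_\delta$ set.*

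*Proof.* Fix $x\in\bigcup_dD_d$ and put $z_d=(I-Q_{d,k_d})x$. For large $d$ we have $\|z_d\|^2=\langle z_d,x\rangle$, so $z_d$ is bounded. By (2.1) and the injectivity of $\Gamma$, it tends weakly to zero. The same identity then gives $\|z_d\|\to0$. The two statements follow from density and from the Banach–Steinhaus theorem. ∎

## 3 Instability of the estimation for every choice of the basis

In this section the eigenvalues are assumed *rapidly varying*:

$$\lambda_{\lceil ci\rceil}/\lambda_i\to0\quad\text{as }i\to\infty,\qquad\text{for every }c>1.\tag{R}$$

Examples are $\lambda_i=\exp(-i^a)$ with $a>0$, and $\lambda_i=\exp(-\log^2i)$. A superscript $j$ marks the objects of Section 2 associated with a covariance $\Gamma_j$.

**Theorem 3.1.** *Let $\Gamma$ satisfy (R). There are covariances $\Gamma_1=\Gamma,\Gamma_2,\Gamma_3,\Gamma_4$, all with the same eigenvalues, with the following property. Let $0<\alpha\le1/2$, and let $(1-\alpha)d\le k_d^j\le d$ for all large $d$ and $j=1,\dots,4$. Then, in every orthonormal basis,*

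$$\max_{j\le4}\ \limsup_{d\to\infty}\big\|Q^j_{d,k_d^j}\big\|\ \ge\ c_0\log(1/\alpha),$$

*where $c_0>0$ is an absolute constant.*

**Corollary 3.2.** *For these covariances, fix any orthonormal basis and any sequences with $k^j_d/d\to1$. Then, for some $j$ and all $\beta$ in a dense $G_\delta$ set,*

$$\limsup_{d\to\infty}\big\|Q^j_{d,k_d^j}\beta\big\|=\infty.$$

*Suppose in addition that $X$ is Gaussian with covariance $\Gamma_j$, and that the dimensions $d_n\le n$ take every sufficiently large integer value. Then, for these $\beta$, the estimator $\widetilde\beta_n^{d,k}$ with $d=d_n$ and $k=k^j_{d_n}$ is not bounded in probability.*

*Proof.* For the first statement, let $\alpha\to0$ in Theorem 3.1 and use Lemma 2.1.

In the Gaussian case, the residuals $y_i-\langle x_i,Q^j_{d,d}\beta\rangle$ are independent of the regressors $P_{D_d}x_i$. Changing the sign of all the regressors shows that $\widetilde\beta_n^{d,k}-Q^j_{d,k}\beta$ has a symmetric law. Hence $\|\widetilde\beta_n^{d,k}\|\ge\|Q^j_{d,k}\beta\|$ with probability at least $1/2$. ∎

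The idea of the construction is as follows. The covariances $\Gamma_1$ and $\Gamma_3$ have the same eigenfunctions in two different orders, and $\Gamma_2,\Gamma_4$ are slightly tilted copies of them. Stability for a covariance and for its tilted copy forces the basis to exhaust the eigenspaces roughly in that covariance's order. Following both orders at once has a logarithmic cost. Small tilts of the eigenfunctions already appear in the example of [5].

### 3.1 Construction of the four covariances

For a given integer $q$, write

$$|A|=\|A\|_{HS}/\sqrt q,\qquad\tau(A)=\operatorname{tr}(A)/q .$$

By Lemma A.1, if $M\ge2$ and $q$ is large, there are $q\times q$ matrices $Z_{uv}$, $1\le u<v\le M$, with $\|Z_{uv}\|\le3$, such that

$$\sum_{u<v}|B_u|^2|C_v|^2\ \le\ 2\sum_{u<v}|B_uZ_{uv}C_v|^2+CM\log M\tag{3.1}$$

for all $q\times q$ matrices $B_u,C_v$ of operator norm at most one. Here $C$ is absolute.

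Choose a sequence $(L_\nu)_{\nu\ge1}$ of integers $\ge2$ in which each such integer occurs infinitely often. For each $\nu$, omitting the index, set

$$m=L^2,\quad M=(2L+1)m,\quad \delta=\frac1{\nu+7},\quad N=Mq,\quad p=mq,\quad b=\lceil q/\nu\rceil .$$

We take $q=q_\nu\ge\nu$ so large that (3.1) is available, that $N_\nu\ge2N_{\nu-1}$, and that

$$\lambda_{a+b}\le\delta^{2M}\lambda_a\qquad(N\le a\le2N).\tag{3.2}$$

Condition (R) permits this, because $a+b\ge(1+\frac1{2M\nu})a$.

The $\nu$-th *window* is $W=\operatorname{span}\{e_i:N<i\le2N\}$. Split it into $M$ consecutive *levels* $W_1,\dots,W_M$, each identified with $\mathbb R^q$. Let $\Pi_{\le\ell}$ and $\Pi_{>\ell}$ project on the first $\ell$ levels and on the remaining levels.

Define two operators $g$ and $U$ that preserve each window and are the identity on the orthogonal complement of all the windows.

- On $W$, the operator $g$ is block upper triangular, with identity diagonal and blocks $g_{uv}=\delta^{v-u}Z_{uv}$ for $u<v$. Thus $\|(g-I)|_W\|\le4\delta\le1/2$.
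- The operator $U$ is orthogonal, with $U^*e_i=e_{i+p}$, where indices are read cyclically inside each window.

Put $g_1=I$, $g_2=g$, $g_3=U$ and $g_4=gU$. Let $(e_i^j)_i$ be the Gram–Schmidt orthonormalization of $(g_j^*e_i)_i$, and define

$$\Gamma_j=\sum_i\lambda_i\,e^j_i\otimes e^j_i .$$

Then $E_a^j=g_j^*E_a$ for all $a$. In particular, $P^j_N=P_N$ and $P^j_{2N}=P_{2N}$.

### 3.2 Reduction to one window

We begin the proof of Theorem 3.1. A nonzero projection has norm at least one, so it suffices to treat $\alpha$ below an absolute constant. Put

$$L=\lfloor\alpha^{-1/10}\rfloor,\qquad K=\tfrac1{13}\log L .$$

For small $\alpha$ we have $K\ge1$ and $\alpha\le M^{-3}$. Write $Q_d^j=Q^j_{d,k^j_d}$. Suppose, for a contradiction, that $\|Q^j_d\|\le K$ and $k^j_d\ge(1-\alpha)d$ for all $j$ and all $d\ge d_0$.

We let $\nu\to\infty$ along the windows with $L_\nu=L$. Thus $M$ is fixed, $\delta\to0$ and $b=o(q)$. All estimates below are uniform in $d\ge d_0$. We use two pieces of notation.

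- $x\lesssim y$ means that $x\le C(\log L)^Cy$ for all large $\nu$, with $C$ absolute. This absorbs fixed powers of $K$ and $\log M$.
- $A\in\mathcal N(\eta,r)$ means that $A$ is the sum of an operator of norm $O(\eta)$ and one of rank at most $rq+o(q)$. The constant in $O(\eta)$ may depend on $L$.

The class $\mathcal N(\eta,r)$ is preserved under multiplication by uniformly bounded operators. Counting singular values shows that a uniformly bounded $A\in\mathcal N(\delta,r)$ acting on $W$ satisfies

$$|A|^2\le r\|A\|^2+o(1).\tag{3.3}$$

From now on $r=6/M^2$.

*Triangularity.* For $N\le a\le2N$, (2.1) and (3.2) give

$$\|P^j_aQ^j_d(I-P^j_{a+b})\|\le(\lambda_{a+b+1}/\lambda_a)^{1/2}\le\delta^M .$$

Hence

$$P^j_aQ^j_d(I-P^j_a)\in\mathcal N(\delta^M,0).\tag{3.4}$$

From $E_a^j=g_j^*E_a$ we get $P_ag_j=P_ag_jP_a^j$ and $P_a^jg_j^{-1}(I-P_a)=0$. Therefore

$$P_a\,g_jQ^j_dg_j^{-1}(I-P_a)\in\mathcal N(\delta^M,0).\tag{3.5}$$

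*Nesting.* We claim that

$$P_{2N}(I-Q_d^j)P_{D_d}\in\mathcal N(\delta^M,r).$$

If $k_d^j\ge2N+b$, this operator has norm at most $\delta^M$ by (2.1) and (3.2). Otherwise its rank is at most $d-k_d^j\le2\alpha k_d^j\le6\alpha N\le rq$. This proves the claim.

If $d_0\le d'\le d+1$, then $Q^{j'}_{d'}-P_{D_d}Q^{j'}_{d'}$ has rank at most one. Hence $P_{2N}(I-Q^j_d)Q^{j'}_{d'}\in\mathcal N(\delta^M,r)$.

Let $\bar Q$ denote the compression of $Q$ to $W$. By (3.4) at $a=N$ and $a=2N$, the compression of $(I-Q^j_d)Q^{j'}_{d'}$ differs from the product of the compressions by an element of $\mathcal N(\delta^M,0)$. We conclude that, for all $j,j'$ and $d_0\le d'\le d+1$,

$$(I-\bar Q_d^j)\bar Q_d^j\in\mathcal N(\delta^M,0),\qquad (I-\bar Q_d^j)\bar Q_{d'}^{j'}\in\mathcal N(\delta^M,r).\tag{3.6}$$

In particular, by (3.3),

$$\big|(I-\bar Q_d^j)\bar Q_{d'}^{j'}\big|\lesssim1/M.\tag{3.7}$$

In the rest of the proof all operators act on $W$.

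### 3.3 Stability forces the order of the principal components

**Lemma 3.3.** *Let $A=\bar Q_d^1$ or $A=U\bar Q_d^3U^*$. If $\ell\in\{0,\dots,M\}$ and $|\ell-\tau(A)|\le2$, then*

$$|A\Pi_{>\ell}|+|\Pi_{\le\ell}(I-A)|\lesssim M^{1/4}.$$

*Proof.* Let $A'=\bar Q_d^2$ in the first case and $A'=U\bar Q^4_dU^*$ in the second. Put $R=gA'g^{-1}$. By (3.5), the blocks $A_{uv}$ and $R_{uv}$ belong to $\mathcal N(\delta^M,0)$ when $u<v$. By (3.6),

$$(I-R)gA=g(I-A')A\in\mathcal N(\delta^M,r).$$

Fix $u<v$. The $(u,v)$ block of the left side is $\sum_{u',v'}(I-R)_{uu'}\,g_{u'v'}A_{v'v}$. The terms with $u'>u$ or $v'<v$ belong to $\mathcal N(\delta^M,0)$. Every other term has $u'\le u<v\le v'$ and carries the factor $\delta^{v'-u'}$. Among these, only $(u',v')=(u,v)$ has exponent as small as $v-u$. Dividing by $\delta^{v-u}$ and using $v-u\le M-1$, we obtain

$$(I-R_{uu})Z_{uv}A_{vv}\in\mathcal N(\delta,r).$$

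Since $\|R-A'\|=O(\delta)$, (3.6) also gives $(I-A)R\in\mathcal N(\delta,r)$. Taking a diagonal block, $(I-A_{uu})R_{uu}\in\mathcal N(\delta,r)$. Now write

$$I-A_{uu}=(I-A_{uu})(I-R_{uu})+(I-A_{uu})R_{uu}.$$

It follows that $(I-A_{uu})Z_{uv}A_{vv}\in\mathcal N(\delta,2r)$. By (3.3), its squared norm $|\cdot|^2$ is $\lesssim M^{-2}$. Applying (3.1) with $B_u=(I-A_{uu})/(K+1)$ and $C_v=A_{vv}/K$ yields

$$\Big(\sum_{u\le\ell}|I-A_{uu}|^2\Big)\Big(\sum_{v>\ell}|A_{vv}|^2\Big)\lesssim M.\tag{3.8}$$

Put $h_-=\sum_{u\le\ell}\tau(I-A_{uu})$ and $h_+=\sum_{v>\ell}\tau(A_{vv})$. By triangularity and the first relation in (3.6), every compression $F$ of $A$ or of $I-A$ to a set of consecutive levels satisfies $|F^2-F|=o(1)$. Therefore

$$\tau(F)=\tau(F^2)+o(1)\le|F|^2+o(1).$$

Applying this to single levels and using (3.8), we get $\min(h_-,h_+)\lesssim\sqrt M$. Since $h_+-h_-=\tau(A)-\ell$, both $h_-$ and $h_+$ are $\lesssim\sqrt M$.

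Finally, apply Lemma A.2 to $\Pi_{>\ell}A\Pi_{>\ell}$ and to $\Pi_{\le\ell}(I-A)\Pi_{\le\ell}$. As $|\Pi_{\le\ell}A\Pi_{>\ell}|=o(1)$, it gives

$$|A\Pi_{>\ell}|^2\le K^2h_++o(1),\qquad|\Pi_{\le\ell}(I-A)|^2\le(K+1)^2h_-+o(1).\qquad∎$$

### 3.4 The cost of following two orders

*Choice of the dimensions.* For any operators $F,F'$ on $W$,

$$\tau(F')-\tau(F)=\tau((I-F)F')-\tau((I-F')F),\qquad |\tau(F)|\le\sqrt M\,|F|.$$

By (3.7), if $L$ is large and $|d-d'|\le1$, the numbers $\tau(\bar Q_d^j)$ and $\tau(\bar Q_{d'}^{j'})$ differ by at most one.

We have $\tau(\bar Q^1_{d_0})\le Kd_0/q=o(1)$. For fixed $\nu$, Lemma 2.1 gives $\tau(\bar Q^1_d)\to M$ as $d\to\infty$. For $s=1,\dots,L$, let $d_s$ be the first $d\ge d_0$ with $\tau(\bar Q^1_d)\ge\ell_s:=2sm$. Then $d_1<\dots<d_L$. Set

$$A_s=\bar Q^1_{d_s},\qquad B_s=\bar Q^3_{d_s}.$$

Both $\tau(A_s)$ and $\tau(B_s)$ are within $2$ of $\ell_s$.

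Let $J=\Pi_{\le m}$, which has rank $p$, and put $\|F\|_2=\|F\|_{HS}/\sqrt p=|F|/L$. Write $F\approx F'$ when $\|F-F'\|_2\lesssim L^{-1/4}$. Since $\ell_s+m\le M$,

$$\Pi'_s:=U^*\Pi_{>\ell_s}U=J+\Pi_{>\ell_s+m}.$$

As $M\le3L^3$, Lemma 3.3 gives

$$A_s\Pi_{>\ell_s}\approx0,\qquad \Pi_{\le\ell_s}A_s\approx\Pi_{\le\ell_s},\qquad B_s\Pi'_s\approx0,\qquad I-B_s\approx\Pi_s'(I-B_s).\tag{3.9}$$

*A triangular factorization.* Define $X_s=A_sJ:JW\to W$ and $Y_t=J(I-B_t):W\to JW$. We claim that

$$Y_tX_s\approx\begin{cases}0,&s\le t,\\ J,&s>t,\end{cases}\qquad\qquad X_sY_s\approx A_s-B_s.\tag{3.10}$$

The case $s\le t$ follows from (3.7). For $s>t$, (3.9) gives $A_sJ\approx J+\Pi_{>\ell_s}A_sJ$. Since $\ell_s\ge\ell_t+m$, the range of the right side lies in the range of $\Pi_t'$. Thus $B_tA_sJ\approx0$, while $JA_sJ\approx J$.

For the last relation, (3.9) gives

$$A_s(I-J)(I-B_s)\approx A_s\Pi_{>\ell_s+m}(I-B_s)\approx0 .$$

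Hence $X_sY_s\approx A_s(I-B_s)\approx A_s-B_s$, by (3.7).

The operator $X_sY_s$ has rank at most $p$, and $\|A_s-B_s\|\le2K$. Projecting the last relation on the range of $X_sY_s$ gives $\|X_sY_s\|_2\le2K+1$ for large $L$.

On $JW$, let $G_s=(I+X_s^*X_s)^{1/2}$. Then $I\le G_s\le2KI$, and

$$\|X_sG_s^{-1}\|_2\le1,\qquad\|G_sY_s\|_2^2=\|Y_s\|_2^2+\|X_sY_s\|_2^2\le(K+1)^2+(2K+1)^2\le16K^2 .$$

Consequently

$$\kappa_{st}=p^{-1}\operatorname{tr}(G_tY_tX_sG_s^{-1})$$

is the inner product of a vector of norm at most $1$, depending on $s$, with a vector of norm at most $4K$, depending on $t$.

*Conclusion.* Hilbert's inequality states that the matrix with entries $1/(s-t)$ off the diagonal, and zero on it, has norm at most $\pi$. Therefore

$$\sum_{s\ne t}\frac{\kappa_{st}}{s-t}\le4\pi KL.\tag{3.11}$$

Let $\omega_s=p^{-1}\log\det G_s\in[0,\log2K]$. The eigenvalues of $G_tG_s^{-1}$ are positive, so the inequality $x\ge1+\log x$ gives

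$$p^{-1}\operatorname{tr}(G_tG_s^{-1})\ge1+\omega_t-\omega_s.$$

By (3.10), up to errors $\lesssim L^{-1/4}$, we have $\kappa_{st}=0$ for $s<t$ and $\kappa_{st}\ge1+\omega_t-\omega_s$ for $s>t$. Along the diagonal $s-t=h$, the differences $\omega_t-\omega_s$ telescope to at least $-h\log2K$. The left side of (3.11) is thus at least

$$\sum_{h=1}^{L-1}\frac{L-h-h\log2K}{h}-C(\log L)^CL^{3/4}.$$

Dividing by $L$, we obtain

$$4\pi K\ \ge\ \log L-1-\log2K-C(\log L)^CL^{-1/4}.$$

Since $K=\frac1{13}\log L$ and $4\pi<13$, this fails once $L$ exceeds an absolute constant. Theorem 3.1 is proved. ∎

**Remark 3.4.** Testing against the Hilbert matrix is the classical way to show that triangular truncation has logarithmic norm [8]. Related constraints on uniformly bounded nested Galerkin projections are used in [3, 4] to bound their increments.

## 4 Stable estimation when a fraction of the components is discarded

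Both upper bounds rest on the next lemma, which adapts Natterer's argument [9] to the truncated estimator. Taking $d$ larger than $a$ to secure its hypothesis is the oversampling idea of generalized sampling [1].

**Lemma 4.1.** *Suppose that*

$$\|y\|\le S\,\|P_{D_d}y\|\qquad\text{for all }y\in E_a.\tag{4.1}$$

*Then, for $k\le a$,*

$$\|Q_{d,k}\|\le S+S(1+S)\sqrt{\lambda_{a+1}/\lambda_k}.$$

*Proof.* By duality, $P_a:D_d\to E_a$ has a linear right inverse $F$ with $\|F\|\le S$. For $y\in E_k$,

$$\|Fy\|_\Gamma^2\ge\|y\|^2_\Gamma\ge\lambda_kS^{-2}\|Fy\|^2 .$$

The min–max principle gives $\lambda^d_k\ge\lambda_k/S^2$.

Given $\beta$, put $v=FP_a\beta\in D_d$. Then $\|Q_{d,k}v\|\le\|v\|\le S\|\beta\|$. Since $\beta-v\perp E_a$, (2.1) gives

$$\|Q_{d,k}(\beta-v)\|\le(\lambda_k^d)^{-1/2}\|\beta-v\|_\Gamma\le S\sqrt{\lambda_{a+1}/\lambda_k}\,(1+S)\|\beta\|.\qquad∎$$

### 4.1 Sharpness of the logarithmic bound

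**Theorem 4.2.** *Let $\Gamma_1,\dots,\Gamma_4$ be the covariances of Subsection 3.1. For each $0<\alpha\le1/2$ there is an orthonormal basis in which*

$$\max_{j\le4}\ \limsup_{d\to\infty}\ \max_{k\le\lceil(1-\alpha)d\rceil}\|Q^j_{d,k}\|\ \le\ C\log(1/\alpha),$$

*with $C$ absolute.*

*Proof.* Put $a=\lfloor(1-\alpha/2)d\rfloor$. By (R), $\lambda_{a+1}/\lambda_{\lceil(1-\alpha)d\rceil}\to0$. By Lemma 4.1, it suffices to establish (4.1) for each $E_a^j$ and all large $d$, with $S\le C\log(1/\alpha)$.

We modify the basis $(e_i)$ only inside the windows. If $d$ lies in no window, then $D_d=E_d^j$ and there is nothing to prove. If $N<d\le2N$, it suffices to check (4.1) on $E_a^j\cap W$. Since $\|(g-I)|_W\|\to0$, a constant $S$ valid for $j=1,3$ gives the constant $2S$ for $j=2,4$ in all late windows. We therefore consider $j=1,3$.

*Case (a): $2L+1\ge2/\alpha$.* Keep the $e_i$ in this window. Here $p=N/(2L+1)\le\alpha d/2$. Both $E^1_a$ and $E^3_a$ are therefore contained in $E_d=D_d$, and $S=1$ works.

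*Case (b): $2L+1<2/\alpha$.* Identify $W$ with $\mathbb R^{2L+1}\otimes\mathbb R^p$ through $e_{N+(u-1)p+w}=f_u\otimes f'_w$. Put

$$c_v=\sum_{u=1}^{2L+1}\frac{f_u}{u-v-1/2},\qquad v=1,\dots,2L+1 .$$

These vectors are linearly independent, by Appendix B. In this window, use the Gram–Schmidt orthonormalization of the vectors $c_v\otimes f'_w$, in lexicographic order of $(v,w)$.

The spaces $D_d\cap W$, $E_d^1\cap W$ and $E_d^3\cap W$ split orthogonally over $w$. For each $w$, their components are, for some $t$,

$$\mathcal C_t=\operatorname{span}\{c_1,\dots,c_t\},\qquad\operatorname{span}\{f_1,\dots,f_t\},\qquad\operatorname{span}\{f_2,\dots,f_{t+1}\},$$

with cyclic indices. The cases $t=0$ and $t=2L+1$ are trivial.

For the other $t$, let $H_t=[1/(u-v+1/2)]_{u,v\le t}$. The matrices of inner products of the two coordinate families with $c_1,\dots,c_t$ are $-H_t^{T}$ and $H_t$. By Appendix B, $\|H_{2L+1}\|\le\pi$ and $\|H_t^{-1}\|\le C\log(t+1)$. Thus, for $y$ in either coordinate span,

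$$\frac{\|y\|}{\|H_t^{-1}\|}\le\Big(\sum_{v\le t}\langle y,c_v\rangle^2\Big)^{1/2}\le\pi\|P_{\mathcal C_t}y\| .$$

Since $t<2/\alpha$, this proves (4.1) on $E^j_d\supseteq E_a^j$ with $S\le C\log(1/\alpha)$. ∎

### 4.2 One basis for countably many covariances

The next result needs no assumption on the decay of the eigenvalues.

**Theorem 4.3.** *For any countable family of injective covariances $(\Gamma_j)$ there is an orthonormal basis with the following property. Whenever $k_d\to\infty$ and $\limsup k_d/d<1$, we have $Q^j_{d,k_d}\beta\to\beta$ for every $j$ and every $\beta\in L^2(T)$.*

*Proof.* Appendix C constructs a basis such that, for every $j$ and every $\alpha\in\{1/4,1/8,\dots\}$, condition (4.1) holds on $E^j_a$ for all large $d$. There $a=\lfloor(1-2\alpha)d\rfloor$, and $S$ depends only on $j$ and $\alpha$.

Choose $\alpha$ so that $k_d\le a$ for large $d$. Lemma 4.1 gives $\|Q^j_{d,k_d}\|\le S^2+2S$ for large $d$, and Lemma 2.1 applies. ∎

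Generic common complements for countably many sub-spaces of one fixed codimension were studied in [10]. Here the sub-spaces $D_d$ must be nested, and the constants must not depend on $d$.

### 4.3 Discussion on the choice of the truncation

Two regimes can now be distinguished.

*(a) $k_d\to\infty$ and $\limsup k_d/d<1$.* In a basis adapted to a countable list of covariances, the slow, slope-dependent sequence of [5] can be replaced by any such sequence.

*(b) $k_d/d\to1$.* No corresponding statement holds, even for a list of four covariances. This remains true if the truncation is allowed to depend on the true covariance.

For the four covariances of Subsection 3.1, Theorems 3.1 and 4.2 describe the transition between the two regimes:

$$\inf_{(\varphi_i)}\ \max_{j\le4}\ \limsup_{d\to\infty}\big\|Q^j_{d,\lceil(1-\alpha)d\rceil}\big\|\ \asymp\ \log\frac1\alpha,\qquad0<\alpha\le\frac12 .$$

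By placing the first window far out, these covariances can be made to share any prescribed finite number of leading eigenpairs.

The lower bound concerns the whole sequence of dimensions, as does the notion of proper estimator in [5]. It does not assert divergence along every subsequence. We do not know whether two or three covariances suffice, nor whether Theorem 3.1 has an analogue for polynomially decaying eigenvalues.

## Appendix A. Two matrix lemmas

Here and in Appendix C we use three standard facts [15, 16].

- A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$. Each one-sided deviation of size $t$ from its mean has probability at most $e^{-t^2/(2\Lambda^2)}$.
- A $q\times q$ standard Gaussian matrix has expected norm at most $2\sqrt q$.
- For $\eta\le1$, the unit ball or sphere of an $a$-dimensional normed space has an $\eta$-net with at most $(3/\eta)^a$ points.

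The first lemma is a mixing property of the kind known for random quantum expanders [6].

**Lemma A.1.** *For $M\ge2$ and all large $q$, there are matrices $Z_{uv}$ of norm at most $3$ satisfying (3.1).*

*Proof.* Let the $Z_{uv}$ have independent $N(0,1/q)$ entries. With probability at least $1-M^2e^{-q/2}$, they all have norm at most $3$.

For fixed contractions $B_u,C_v$, put

$$\Phi^2=\sum_{u<v}|B_uZ_{uv}C_v|^2,\qquad \Phi_0^2=\sum_{u<v}|B_u|^2|C_v|^2=\mathbf E\Phi^2 .$$

The function $\Phi$ is $q^{-1}$-Lipschitz in the standardized entries. Hence $\mathbf E\Phi\ge\Phi_0-1$ and

$$\mathbf P(\Phi<\Phi_0-1-t)\le e^{-q^2t^2/2}.$$

Take a $1/M$-net of the contractions in operator norm, with at most $(3M)^{q^2}$ points, and put $t^2=8M\log(3M)$. The probability that $\Phi<\Phi_0-1-t$ for some $2M$-tuple from the net is at most $(3M)^{-2Mq^2}$.

When all $\|Z_{uv}\|\le3$, passing from the net to arbitrary contractions changes $\Phi$ by at most $6$ and $\Phi_0$ by at most $2$. So, with positive probability, $\Phi_0\le\Phi+t+9$ for all tuples. Squaring gives (3.1). ∎

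**Lemma A.2.** *Let $F$ be a square matrix of order at most $Mq$, with $\|F\|\le K$ and $|F^2-F|\le\eta^2$ for some $\eta>0$. Then*

$$|F|^2\le K^2\tau(F)+2K^2M\eta+M\eta^2.$$

*Proof.* Let $P$ be the spectral projection of $FF^*$ for $(\eta^2,\infty)$. Then $\|(I-P)F\|\le\eta$, and $P=FY$ for some $Y$ with $\|Y\|\le1/\eta$. Thus $|FP-P|=|(F^2-F)Y|\le\eta$. From

$$\tau(F)=\tau(P)+\tau(FP-P)+\tau((I-P)F)$$

we get $\tau(P)\le\tau(F)+2M\eta$. Finally,

$$|F|^2=|PF|^2+|(I-P)F|^2\le K^2\tau(P)+M\eta^2.\qquad∎$$

## Appendix B. The Cauchy–Toeplitz matrix

The conditioning of $H_t=[1/(u-v+1/2)]_{u,v\le t}$ was studied by Tyrtyshnikov [14]. We include a proof of the two bounds used above.

First, $H_t$ is a Toeplitz matrix whose symbol has constant modulus $\pi$. Hence $\|H_t\|\le\pi$.

Next, put $u'=t+1-u$, $v'=t+1-v$ and $\rho_i=4^{-i}\binom{2i}{i}\le(i+1)^{-1/2}$. A Cauchy matrix is invertible, and Cauchy's formula for the inverse gives

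$$|(H_t^{-1})_{vu}|=\frac{u\rho_u\rho_{u'-1}\cdot v'\rho_{v'}\rho_{v-1}}{|u-v+1/2|}\le\frac1{|u-v+1/2|}\sqrt{\frac{uv'}{u'v}} .$$

For $1\le z\le t$, partial fractions give

$$\sum_{w=1}^t\frac1{w\,|z-w+1/2|}\le\frac{C\log(t+1)}z .$$

Use this with $(z,w)=(v',u')$ and with $(z,w)=(u,v)$, noting that $u-v=v'-u'$. We obtain

$$\sum_u\frac{|(H_t^{-1})_{vu}|}{\sqrt{uu'}}\le\frac{C\log(t+1)}{\sqrt{vv'}},\qquad\sum_v\frac{|(H_t^{-1})_{vu}|}{\sqrt{vv'}}\le\frac{C\log(t+1)}{\sqrt{uu'}} .$$

Schur's test yields $\|H_t^{-1}\|\le C\log(t+1)$.

## Appendix C. Construction of the common basis

Index the family by $j\ge1$, repeating members if it is finite. Let $\xi_1,\xi_2,\dots$ be independent centered Gaussian elements of $L^2(T)$ with covariances

$$\Sigma_i=\sum_{j,h\ge1}2^{-j-h}\,\frac{P^j_{2^hi}}{2^hi}.$$

Each $\Sigma_i$ is injective, with trace $1$ and norm at most $1/i$. The $\xi_i$ are therefore almost surely linearly independent. Let $(\varphi_i)$ be their Gram–Schmidt orthonormalization.

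Fix $j$ and $\alpha=2^{-h}$ with $h\ge2$, and put $a=\lfloor(1-2\alpha)d\rfloor$. Define

$$\Xi x=\sum_{\alpha d<i\le d}x_i\xi_i$$

on $\mathbb R^{d^*}$, where $d^*\ge(1-\alpha)d$ is the number of terms.

*Upper bound.* For a unit vector $x$, the covariance of $\Xi x$ has trace $1$ and norm at most $1/(\alpha d)$. Thus

$$\mathbf P\big(\|\Xi x\|>1+\sqrt{6/\alpha}\big)\le e^{-3d}.$$

A $1/2$-net shows that $\|\Xi\|\le C_1:=2(1+\sqrt{6/\alpha})$, except with probability at most $6^de^{-3d}\le e^{-d}$.

*Lower bound.* For $\alpha d<i\le d$ we have $\Sigma_i\ge(\sigma^2/d)P_d^j$, where $\sigma^2=2^{-j}\alpha^2$. For a unit vector $y\in E_a^j$, the coordinates of $\Xi^*y$ are therefore independent Gaussians with variances at least $\sigma^2/d$. Bounding their joint density by its maximum gives

$$\mathbf P(\|\Xi^*y\|\le2\eta)\le(4\eta/\sigma)^{d^*}.$$

Take $\eta\le1$ and an $\eta/C_1$-net of the unit sphere of $E_a^j$. Since $d^*-a\ge\alpha d$, the probability that $\|\Xi^*y\|\le2\eta$ at some point of the net is at most

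$$(3C_1/\eta)^a(4\eta/\sigma)^{d^*}\le(12C_1\eta^\alpha/\sigma)^d.$$

This is at most $e^{-d}$ for a small $\eta$ depending only on $j$ and $\alpha$.

Outside the two exceptional events,

$$\eta\|y\|\le\|\Xi^*y\|=\|\Xi^*P_{D_d}y\|\le C_1\|P_{D_d}y\|\qquad(y\in E_a^j).$$

This is (4.1) with $S=C_1/\eta$. By the Borel–Cantelli lemma, almost surely it holds for all large $d$, for each of the countably many pairs $(j,\alpha)$.

Fix such a realization. If $z$ is orthogonal to every $\varphi_i$, then

$$\|P^j_az\|\le S\|P_{D_d}(P_a^jz-z)\|\to0\qquad(d\to\infty),$$

so $z=0$. Hence $(\varphi_i)$ is an orthonormal basis.

## References

1. B. Adcock, A. C. Hansen. A generalized sampling theorem for stable reconstructions in arbitrary bases. *J. Fourier Anal. Appl.* 18 (2012).
2. H. Cardot, J. Johannes. Thresholding projection estimators in functional linear models. *J. Multivariate Anal.* 101 (2010).
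3. M. Feischl. Inf-sup stability implies quasi-orthogonality. *Math. Comp.* 91 (2022).
4. T. Gantumur. Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265 (2026).
5. A. Ghiglietti, F. Ieva, A. M. Paganoni, G. Aletti. On linear regression models in infinite dimensional spaces with scalar response. arXiv:1502.00412 (2015).
6. M. B. Hastings. Random unitaries give quantum expanders. *Phys. Rev. A* 76 (2007).
7. S. Kindermann. Projection methods for ill-posed problems revisited. *Comput. Methods Appl. Math.* 16 (2016).
8. S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34 (1970).
9. F. Natterer. Regularisierung schlecht gestellter Probleme durch Projektionsverfahren. *Numer. Math.* 28 (1977).
10. F. Noethen. Well-separating common complements of a sequence of subspaces of the same codimension in a Hilbert space are generic. arXiv:1906.08514 (2019).
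11. J. O. Ramsay, B. W. Silverman. *Functional Data Analysis*, 2nd ed. Springer, 2005.
12. T. I. Seidman. Nonconvergence results for the application of least-squares estimation to ill-posed problems. *J. Optim. Theory Appl.* 30 (1980).
13. R. D. Spies, K. G. Temperini. Arbitrary divergence speed of the least-squares method in infinite-dimensional inverse ill-posed problems. *Inverse Problems* 22 (2006).
14. E. E. Tyrtyshnikov. Cauchy–Toeplitz matrices and some applications. *Linear Algebra Appl.* 149 (1991).
15. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
16. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
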